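\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hl}{\hat\lambda_n}
\newcommand{\tl}{\tilde\lambda_n}
\newcommand{\tO}{\widetilde O_p}
\newcommand{\law}{\xrightarrow{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Monotone baseline hazard estimators in the Cox model:\\ their exact distance and the sharp dimension range\\ of the Chernoff limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
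We study the maximum likelihood estimator and the Grenander type estimator of a nondecreasing baseline hazard in a Cox model with $p$ covariates. For fixed $p$, Lopuha\"a and Nane proved that they have a common Chernoff limit and differ by $o_p(n^{-1/3})$. We show that the two estimators are ordered and that their distance has exact order $n^{-2/3}$, and we find its limit law jointly with the Chernoff limit. Second moments suffice for this, and $p$ may be $o(n^{1/3})$. With higher moments, and without sparsity, the result holds for $p=o(n^{2/3})$. This range is sharp: beyond it, an explicit bias of order $p/n$ first shifts and then dominates the limit. A rescaling, obtained by refitting the model on finitely many subsamples, restores the limit with unchanged constants for $p\le n^{1-\kappa}$, for any given $\kappa>0$.

\bigskip\noindent
\emph{Running headline:} Monotone hazards with many covariates
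\end{abstract}

\section{Introduction}
The theory of monotone hazard estimation starts with Grenander~\cite{Gre} and Marshall and Proschan~\cite{MP}. Prakasa Rao~\cite{PR} showed that the maximum likelihood estimator converges pointwise at rate $n^{1/3}$, with Chernoff's distribution as limit. Huang and Wellner~\cite{HW} allowed right censoring and proved that a Grenander type estimator is equivalent to it to first order. Lopuha\"a and Nane~\cite[Theorem~2]{LN} carried both statements over to the baseline hazard of the Cox model~\cite{Cox}. For a fixed number $p$ of covariates and under an exponential moment condition, they showed that the maximum likelihood estimator $\hl$ and the Grenander type estimator $\tl$ have a Chernoff limit, and that $\hl(x_0)-\tl(x_0)=o_p(n^{-1/3})$.

Later work on these estimators includes smoothed versions~\cite{LM} and a central limit theorem for the global error~\cite{DM}, again for fixed $p$. General first order theories of Grenander type estimators were developed in~\cite{WC,CJN}, and Berry--Esseen bounds for isotonic regression in~\cite{HK}. For Cox models of growing dimension, inference on the regression coefficients is studied in~\cite{XNL,ZZY}, and overfitting of the baseline hazard has been analyzed by the nonrigorous replica method in~\cite{Coo}. To our knowledge, it has not been determined how close $\hl$ and $\tl$ really are, or how many covariates the Chernoff limit tolerates.

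We answer both questions. The difference $\hl(x_0)-\tl(x_0)$ is nonnegative, and $n^{2/3}$ times this difference has a strictly positive limit in distribution. The Chernoff limit holds for $p=o(n^{2/3})$, and it can fail as soon as $p$ is of order $n^{2/3}$, even for Gaussian covariates without any effect. The failure is caused by a single random scale factor. We expand this factor to all orders in $p/n$, which allows us to remove it for $p\le n^{1-\kappa}$. We use the full partial likelihood, so the risk set may shrink to nothing at the end of the study, as it does in~\cite{LN}.

Several of our ideas have precedents. The order $n^{-2/3}$ is known for the distance between a cumulative estimator and its concave majorant~\cite{Wang,DT}; we express $\hl-\tl$ through an average of such a distance. Biases of order $p/n$ are known to limit root-$n$ inference~\cite{Por,Lin}, and Lin et al.~\cite{Lin} show for Z-estimators that the jackknife extends the admissible dimension from $n^{1/2}$ to about $n^{2/3}$. Our formula for the bias is of the type given by Cox and Snell~\cite{CS}. Cancelling biases by combining sample sizes is the generalized jackknife~\cite{SGO,JH}; see~\cite{KL} for an account of its use in high dimensions. We also borrow the small-ball method~\cite{Men} and the leave-one-out argument~\cite{EK}.

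Section~\ref{sec:def} gives the setting and Section~\ref{sec:main} the results. In Section~\ref{sec:cons} we control the fitted relative risks under second moments. Section~\ref{sec:bias} contains the expansion of the scale factor, and Section~\ref{sec:limit} the limit distributions. Three preparatory lemmas are proved in the appendix.

\section{Definitions and assumptions}\label{sec:def}
We observe $n$ independent copies $O_i=(T_i,\Delta_i,Z_i)$ of $O=(T,\Delta,Z)$, where $T=\min(X,C)$, $\Delta=1\{X\le C\}$ and $Z\in\mathbb R^p$. Given $Z$, the event time $X$ is independent of the censoring time $C$ and has hazard $\lambda_0(t)w$, with $w=e^{\beta_0'Z}$. The function $\lambda_0$, its primitive $\Lambda_0$ and the point $x_0>0$ are fixed. The dimension $p$, the vector $\beta_0$ and the law of $(Z,C)$ may depend on $n$; this dependence is suppressed in the notation. We write $P$ for the law of $O$, $\PP_n$ for the empirical measure, and
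\[
Y(t)=1\{T\ge t\},\qquad \Phi(t)=\E[wY(t)],\qquad \Phi_n(t)=\PP_n[wY(t)].
\]
The Euclidean, maximum and operator norms are $|\cdot|$, $\|\cdot\|_\infty$ and $\|\cdot\|$. Constants $c$ and $K$ do not depend on $n$, and $K$ may change from line to line. We use the following conditions.
\begin{description}
\item[(B1)] $\lambda_0$ is nondecreasing and is differentiable at $x_0$, with $\lambda_0'(x_0)>0$.
\item[(B2)] For some $\tau\in(x_0,\infty)$ we have $T\le\tau$, $\Lambda_0(\tau)<\infty$, and $\liminf_n\Phi(t)>0$ for all $t<\tau$. There are constants $\varphi_0,\varphi_1$ such that $\Phi(x_0)\to\varphi_0$ and $(\Phi(x_0)-\Phi(x_0+h_n))/h_n\to\varphi_1$ whenever $0\ne h_n\to0$.
\item[(B3)] $\E w^2\le K$ and $\E[w(v'Z)^2]\le K$ for all unit vectors $v$.
\item[(B4)] There are $c>0$ and $t_1<\tau$, with $\Lambda_0(t_1)>0$, such that $\E[wY(t_1)1\{|v'Z-b|\ge c\}]\ge c$ for all unit vectors $v$ and all $b\in\mathbb R$.
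\end{description}
For large $p$ we strengthen (B3) to
\begin{description}
\item[(B5)] For every $q\ge1$, $\E|v'Z|^q+\E w^q+\E w^{-q}\le K_q$ for all unit vectors $v$.
\end{description}
For instance, (B2)--(B5) hold if $Z$ is standard normal, $|\beta_0|$ is constant, $\Lambda_0(\tau)<\infty$, and $C$ is independent of $Z$ and uniform on $[0,\tau]$. Note that (B1) implies $\lambda_0(x_0)>0$. Also $\varphi_1\ge\lambda_0(x_0)\varphi_0^2>0$, because $\Phi(x_0)-\Phi(x_0+h)\ge\int_{x_0}^{x_0+h}\E[w^2Y(s)]\dd\Lambda_0(s)$.

Where $\Phi(t)>0$, let
\[
\bar z(t)=\frac{\E[wY(t)Z]}{\Phi(t)},\qquad \zeta(t)=Z-\bar z(t),\qquad \Sigma(t)=\frac{\E[wY(t)\zeta(t)\zeta(t)']}{\Phi(t)},
\]
and let $\I=\int\Sigma\Phi\dd\Lambda_0$ be the information matrix.

\begin{remark}\label{rem:contains}
Let $P$ be fixed and $\I$ nonsingular, as is presupposed when~\cite{LN} invokes root-$n$ consistency of the Cox estimator. Then the hypotheses of Theorem~2 in~\cite{LN} imply (B1)--(B4). This is immediate for (B1) and (B2). Their condition $\sup_{|\beta-\beta_0|\le\varepsilon}\E[|Z|^2e^{2\beta'Z}]<\infty$ gives $\E[w^2e^{c|Z|}]<\infty$ for some $c>0$, and hence (B3). For (B4), the kernels of the matrices $\Sigma(t)$ increase with $t$. Among those with $t<\tau$ and $\Lambda_0(t)>0$ there is a smallest one, say at $t_1$. It lies in the kernel of $\I$, so it is trivial. Thus no $v'Z$ is constant on $\{T\ge t_1\}$, and (B4) follows by compactness of the unit sphere.
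\end{remark}

\subsection{The two monotone estimators}
Let $\hat\beta_n$ maximize the partial likelihood, and put
\[
\hat w_i=e^{\hat\beta_n'Z_i},\qquad S_n(t)=\frac1n\sum_{i=1}^n\hat w_iY_i(t),\qquad V_n=\frac1n\sum_{i=1}^n\Delta_i\delta_{T_i}.
\]
For $a<b$, $\int_a^b$ is the integral over $[a,b)$, and $\int_b^a=-\int_a^b$. Consider the curves
\[
x\mapsto\Big(\int_0^xS_n(s)\dd s,\ \int_0^x\dd V_n\Big)\qquad\text{and}\qquad x\mapsto\Big(x,\ \int_0^x\frac{\dd V_n}{S_n}\Big),\qquad 0\le x\le T_{(n)}=\max_iT_i .
\]
The estimators $\hl(x_0)$ and $\tl(x_0)$ are the slopes, at $x=x_0$, of the greatest convex minorants of the first and the second curve. They are the estimators of~\cite[Section~2.1]{LN}: $\hl$ maximizes the likelihood over nondecreasing hazards at $\beta=\hat\beta_n$, and the second curve is the left-continuous Breslow estimator. Almost surely, the observed event times are distinct and differ from $x_0$, so both minorants are linear around $x_0$. On events of vanishing probability, estimators may be defined arbitrarily.

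\subsection{Extrapolated estimators}
For $N\le n$, let $S_N$ be computed from $O_1,\dots,O_N$ only, with the regression coefficients refitted. Fix an integer $m\ge1$ and set
\[
N_k=\lfloor n/k\rfloor,\qquad \omega_k=\prod_{l\le m+1,\ l\ne k}\frac{N_k}{N_k-N_l},\qquad S_n^{[m]}=\sum_{k=1}^{m+1}\omega_kS_{N_k}(x_0).
\]
For example, $S_n^{[1]}=2S_n(x_0)-S_{n/2}(x_0)$ for even $n$. The $\omega_k$ are bounded for large $n$, and by Lagrange interpolation
\begin{equation}\label{eq:weights}
\sum_k\omega_k=1,\qquad \sum_k\omega_kN_k^{-j}=0\quad(1\le j\le m).
\end{equation}
We define $\hl^{[m]}$ and $\tl^{[m]}$ by multiplying $\hl$ and $\tl$ by $S_n(x_0)/S_n^{[m]}$.

\section{Main results}\label{sec:main}
Let $\mathbb W$ be standard two-sided Brownian motion. The greatest convex minorant of $\mathbb W(y)+y^2$ is linear between two successive points of contact $y^-<0<y^+$. Let $2\xi_1$ be its slope there, and let $\xi_2$ be the average over $[y^-,y^+]$ of the distance between the process and its minorant. Then $\xi_2>0$ almost surely and, as is well known, $\xi_1$ has Chernoff's distribution, the law of $\operatorname{argmin}_y\{\mathbb W(y)+y^2\}$. Put
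\[
c_1=\Big(\frac{4\lambda_0(x_0)\lambda_0'(x_0)}{\varphi_0}\Big)^{1/3},\qquad
c_2=\frac{\varphi_1}{\varphi_0}\Big(\frac{2\lambda_0(x_0)^2}{\varphi_0^2\,\lambda_0'(x_0)}\Big)^{1/3}.
\]

\begin{theorem}\label{th:one}
Assume (B1)--(B4) and $p=o(n^{1/3})$. Then $\tl(x_0)\le\hl(x_0)$ whenever the two slopes are defined, and
\begin{equation}\label{eq:joint}
\Big(n^{1/3}\big(\hl(x_0)-\lambda_0(x_0)\big),\ n^{2/3}\big(\hl(x_0)-\tl(x_0)\big)\Big)\law(c_1\xi_1,\ c_2\xi_2).
\end{equation}
For the convergence of the second component, $p=o(n^{2/3})$ suffices.
\end{theorem}

By Remark~\ref{rem:contains}, this contains Theorem~2 in~\cite{LN}. Since $c_2\xi_2>0$, the order $n^{-2/3}$ is exact in every model. To describe what happens for larger $p$, define, for a symmetric matrix $A$,
\[
\psi_A(t)=\tfrac12\zeta(t)'A\zeta(t)-w\,\zeta(t)'A\int_0^t\zeta(s)\dd\Lambda_0(s),
\]
and let
\begin{equation}\label{eq:B}
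B_n=\frac{\E[wY(x_0)\psi_{\I^{-1}}(x_0)]}{\Phi(x_0)}-\bar z(x_0)'\I^{-1}\int\E\big[wY(t)\zeta(t)\psi_{\I^{-1}}(t)\big]\dd\Lambda_0(t).
\end{equation}

\begin{theorem}\label{th:two}
Assume (B1)--(B5) and $p\le n^{1-\kappa}$ for some $\kappa>0$. Then $B_n=O(p)$ and
$n^{2/3}(\hl(x_0)-\tl(x_0))\law c_2\xi_2$. Moreover:
\begin{enumerate}[(i)]
\item If $p=o(n^{2/3})$, then \eqref{eq:joint} holds.
\item If $\kappa>1/6$, then \eqref{eq:joint} holds with the centering $\lambda_0(x_0)$ replaced by $\lambda_0(x_0)(1-B_n/n)$.
\item If $p/n^{2/3}\to\infty$, then $\hl(x_0)=\lambda_0(x_0)(1-B_n/n)+o_p(p/n)$.
\end{enumerate}
\end{theorem}

The range in (i) cannot be enlarged. If $\beta_0=0$ and $Z$ is standard normal and independent of $C$, then $w=1$, $\bar z=0$, and $\I$ is $P(\Delta=1)$ times the identity. Hence $B_n=p(\frac12-\Lambda_0(x_0))/P(\Delta=1)$, and Theorem~\ref{th:two} gives the following.

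\begin{corollary}
Assume (B1), (B2) and $p\le n^{1-\kappa}$. Let $\beta_0=0$, and let $Z$ be standard normal and independent of $C$, whose law is fixed. If $p/n^{2/3}\to\gamma<\infty$, then
\[
n^{1/3}\big(\hl(x_0)-\lambda_0(x_0)\big)\law c_1\xi_1+\gamma\,\lambda_0(x_0)\,\frac{\Lambda_0(x_0)-1/2}{P(\Delta=1)}.
\]
If $p/n^{2/3}\to\infty$ and $\Lambda_0(x_0)\ne1/2$, then $n^{1/3}|\hl(x_0)-\lambda_0(x_0)|\to\infty$ in probability. Both statements also hold for $\tl$.
\end{corollary}

Extrapolation removes this barrier without changing the limit.

\begin{theorem}\label{th:three}
Assume (B1)--(B5) and $p\le n^{1-\kappa}$ for some $\kappa>0$. If $3(m+1)\kappa>1$, then \eqref{eq:joint} holds with $\hl^{[m]}$ and $\tl^{[m]}$ in place of $\hl$ and $\tl$.
\end{theorem}

Thus the limit that one would obtain with $\beta_0$ known is attainable for every exponent of growth below one. For $p\ge n$, the partial likelihood has no unique maximizer. We make no claim for $p$ proportional to $n$, nor that the range $p=o(n^{1/3})$ is optimal under (B3) alone.

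\section{Consistency}\label{sec:cons}
We will see in Section~\ref{sec:limit} that $\hat\beta_n$ affects the limit only through the factor
\[
R_n=S_n(x_0)/\Phi_n(x_0),
\]
provided that, for all $\gamma>0$ and all $t<x_0$ with $\Lambda_0(t)>0$,
\begin{equation}\label{eq:W}
\frac1n\sum_{i=1}^nY_i(t)\big(|\hat w_i-w_i|-\gamma w_i\big)^+=o_p(n^{-1/3}).
\end{equation}
Here we treat $R_n$ and \eqref{eq:W} under second moments. The vector $\hat\theta=\hat\beta_n-\beta_0$ minimizes the convex function
\begin{equation}\label{eq:ell}
\ell(\theta)=\frac1n\sum_i\Delta_i\Big[\log\sum_kY_k(T_i)w_ke^{\theta'Z_k}-\theta'Z_i\Big].
\end{equation}
Let $\pi^\theta(t)$ be the probability vector with $\pi_k^\theta(t)$ proportional to $Y_k(t)w_ke^{\theta'Z_k}$, and let $\Sigma_n(t)$ be the covariance matrix of the $Z_k$ under $\pi^0(t)$. The measure $V_n$ has compensator $\Phi_n\dd\Lambda_0$, and the score $U_n=-\nabla\ell(0)$ is the terminal value of a martingale, with
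\begin{equation}\label{eq:score}
\E|U_n|^2=\frac1n\E\int\Phi_n\tr\Sigma_n\dd\Lambda_0\le\frac{\Lambda_0(\tau)\E[w|Z|^2]}{n}\le\frac{Kp}n .
\end{equation}
For a class of sets $A$ of VC dimension $d$, we have $\E\sup_A|(\PP_n-P)[w1_A]|\le K(d\,\E w^2/n)^{1/2}$; see~\cite[Theorems~2.6.7 and~2.14.1]{VW}. Therefore
\begin{equation}\label{eq:VC}
\sup_t|\Phi_n(t)-\Phi(t)|=O_p(n^{-1/2}),\qquad
\sup_{v,b,a}\big|(\PP_n-P)[wY(t)1\{|v'Z-b|\ge a\}]\big|=O_p(\sqrt{p/n}),
\end{equation}
where $t$ is fixed in the second statement.

\begin{lemma}\label{lem:hell}
Assume (B2)--(B4) and $p=o(n)$. With probability tending to one, $\hat\beta_n$ exists and is unique. For each $t<\tau$ with $\Lambda_0(t)>0$,
\[
\frac1n\sum_iY_i(t)\big(\sqrt{\hat w_i}-\sqrt{w_i}\big)^2=O_p(p/n).
\]
\end{lemma}
\begin{proof}
We have $\ell(\theta)-\ell(0)=\mathcal K(\theta)-\theta'U_n$, where
$\mathcal K(\theta)=\int\sum_k\pi_k^0\log(\pi_k^0/\pi_k^\theta)\dd V_n$.
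The inner sum is a Kullback--Leibler divergence, so it is at least $\sum_k\pi^0_k((\pi_k^\theta/\pi_k^0)^{1/2}-1)^2$. Here $\pi_k^\theta(s)/\pi_k^0(s)=e^{\theta'Z_k-b}$, with $b$ independent of $k$, and $\pi_k^0(s)\ge Y_k(t)w_k/(n\Phi_n(0))$ for $s\le t$. Hence
\begin{equation}\label{eq:KL}
\mathcal K(\theta)\ge\frac{V_n[0,t]}{\Phi_n(0)}\inf_bh_t(\theta,b),\qquad h_t(\theta,b)=\PP_n\big[wY(t)(e^{(\theta'Z-b)/2}-1)^2\big].
\end{equation}
The bounds that follow hold with probability tending to one. The ratio in \eqref{eq:KL} is bounded away from zero, since $V_n[0,t]\ge\Phi(t)\Lambda_0(t)+o_p(1)$. By (B4) and \eqref{eq:VC}, $h_{t_1}(\theta,b)\ge\frac c2(1-e^{-c|\theta|/2})^2$ for all $\theta$ and $b$. So $\mathcal K(\theta)\ge c'|\theta|^2$ for $|\theta|\le1$, with a constant $c'>0$. It also follows that the covariates at risk at $t_1$ lie in no hyperplane, so $\ell$ is strictly convex. Since $|U_n|<c'$, there is a unique minimizer, and $|\hat\theta|\le|U_n|/c'=O_p(\sqrt{p/n})$.

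Now $\mathcal K(\hat\theta)\le\hat\theta'U_n=O_p(p/n)$, so \eqref{eq:KL} provides a random $b$ with $h_t(\hat\theta,b)=O_p(p/n)$. By (B3), Markov's inequality and \eqref{eq:VC}, there is a constant $a$ such that $\PP_n[wY(t)1\{|v'Z|<a\}]\ge\Phi(t)/4$ for all unit vectors $v$. Thus
\[
h_t(\hat\theta,b)\ge\tfrac14\Phi(t)\big(1-e^{-(|b|-a|\hat\theta|)^+/2}\big)^2,
\]
which forces $b=O_p(\sqrt{p/n})$. Finally, $h_t(\hat\theta,0)\le2e^bh_t(\hat\theta,b)+2(e^{b/2}-1)^2\Phi_n(0)=O_p(p/n)$.
\end{proof}

For each $\gamma>0$ we have $|\hat w_i-w_i|\le\gamma w_i+(1+1/\gamma)(\sqrt{\hat w_i}-\sqrt{w_i})^2$. Taking first $\gamma=\sqrt{p/n}$ and then $\gamma$ fixed, we obtain the following.

\begin{corollary}\label{cor:W}
Assume (B1)--(B4) and $p=o(n^{2/3})$. Then $R_n=1+O_p(\sqrt{p/n})$ and \eqref{eq:W} holds.
\end{corollary}

\section{Bias expansion}\label{sec:bias}
Throughout this section we assume (B2)--(B5) and $p\le n^{1-\kappa}$, where without loss of generality $\kappa\le1/2$ and $n$ is large. We approximate $S_N(x_0)$ by a polynomial in the empirical measure $\PP_N$ of $O_1,\dots,O_N$. The mean of such a statistic is exactly a polynomial in $1/N$. The main task is to show that its variance is not much larger than $1/N$, however large $p$ is. Let
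\[
\bar p=\max(p,\lceil\sqrt n\rceil),\quad \epsilon=\sqrt{\bar p/n},\quad J=\{t\ge0:\Phi(t)\ge1/\bar p\},\quad \chi=\Delta1\{T\in J\},\quad \I_J=\int_J\Sigma\Phi\dd\Lambda_0 .
\]
Then $\epsilon\le2n^{-\kappa/2}$, and $J$ is an interval containing $0$, $x_0$ and $t_1$. By (B3) and (B4), the eigenvalues of $\I_J$ and $\I$ lie between $c^3\Lambda_0(t_1)$ and $K$.

We write $A\prec a$ if $(\E|A|^q)^{1/q}\le K_{q,\delta}\,n^\delta a$ for all $q\ge1$ and $\delta>0$, uniformly in $N\in[\bar p,n]$ and in any other indices. This relation is preserved under sums, products and maxima over $O(n)$ indices. We write $A=\tO(a)$ for the weaker statement that $A=O_p(n^\delta a)$ for all $\delta>0$. By (B5), $w\prec1$, $1/w\prec1$, $|Z|\prec\sqrt p$, and $v'Z\prec1$ for unit vectors $v$. If $A\prec1$, then splitting at $|A|=n^\delta$, respectively at $|A|/w=n^\delta$, gives
\begin{equation}\label{eq:holder}
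\E[wY(t)|A|]\prec\Phi(t)\quad(t\in J),\qquad \E[1\{T\notin J\}|A|]\prec1/\bar p .
\end{equation}
The second bound uses $\E[w1\{T\notin J\}]\le1/\bar p$. In particular, $|\bar z(t)|\prec1$ and $\|\Sigma(t)\|\prec1$ on $J$.

The matrix Bernstein inequality~\cite[Theorem~1.6]{Tro} states that independent centered $d_1\times d_2$ matrices with $\|A_k\|\le a$, $\|\sum\E A_kA_k'\|\le\sigma^2$ and $\|\sum\E A_k'A_k\|\le\sigma^2$ satisfy
\[
\PP\Big(\Big\|\sum A_k\Big\|\ge s\Big)\le(d_1+d_2)\exp\{-s^2/(2\sigma^2+2as/3)\}.
\]
Let $f(O)$ be a matrix with at most $n$ rows and columns, such that $\|f\|\prec a$ and $\|Pff'\|+\|Pf'f\|\prec\sigma^2$. Truncating at $\|f\|=n^\delta a$, we get
\begin{equation}\label{eq:bern}
\|(\PP_N-P)f\|\prec\sigma/\sqrt N+a/N .
\end{equation}
This holds for any sample size up to $2n$. Let $\bZ$ be the $N\times p$ matrix with rows $Z_i'$, and let $H$ be the $N\times N$ matrix with entries
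\[
H_{ik}=\frac{\chi_iY_k(T_i)w_k}{N\Phi(T_i)} .
\]
With $\one=(1,\dots,1)'$ and $\boldsymbol\chi=(\chi_i)_{i\le N}$, we have
\begin{equation}\label{eq:basic}
\|\bZ\|\prec\sqrt N,\qquad \|H\one-\boldsymbol\chi\|_\infty\prec\sqrt{\bar p/N},\qquad \|H'\one\|_\infty\prec1,\qquad \|H\|\prec1 .
\end{equation}
The first bound follows from \eqref{eq:bern} with $f=ZZ'$ and $a=\sigma^2=p$. For the second, condition on $O_i$ and take $f=wY(t)/\Phi(t)$ at $t=T_i\in J$, with $a=\sigma^2=\bar p$; the remaining term is $H_{ii}\prec\bar p/N$. For the third, $(H'\one)_k\le w_k\PP_Nf$ with $f=\chi/\Phi(T)$, where $f\le\bar p$ and $Pf\le\Lambda_0(\tau)$. The last holds because $\|H\|^2\le\|H\one\|_\infty\|H'\one\|_\infty$.

Let $O_1^*,\dots,O_N^*$ be an independent second sample. For a vector-valued statistic $u$, let $u^{(j)}$ be its value when $O_j$ is replaced by $O_j^*$, and let $Du$ be the matrix with columns $u^{(j)}-u$, $j\le N$. We call a statistic $u\in\mathbb R^N$ \emph{stable} if $\|u\|_\infty\prec1$ and $\|Du\|\prec1$. The next lemma shows that stability survives the operations from which the Cox score is built. The symbol $\circ$ denotes the entrywise product.

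\begin{lemma}\label{lem:stable}
If $f(O)\prec1$, then $(f(O_i))_{i\le N}$ is stable. If $u$ and $v$ are stable, then:
\begin{enumerate}[(i)]
\item $u+v$, $u\circ v$, $Hu$ and $H'u$ are stable;
\item for $\theta=\I_J^{-1}\bZ'u/N$, the vector $\bZ\theta$ is stable, and $\|\bZ\theta\|_\infty\le A(|\theta|+\sqrt{p/N})$ for some $A\prec1$;
\item $\operatorname{Var}(\one'u/N)\prec1/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first assertion the difference matrix is diagonal, and the claim for sums is clear. For products,
\[
D(u\circ v)=\diag(u)Dv+\diag(v)Du+Du\circ Dv,
\]
and we apply Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$ \cite[Theorem~5.5.1]{HJ}.

For the other operations, observe that a statistic with maximum norm $\prec1$ is stable as soon as its difference matrix agrees \emph{off the diagonal} with a matrix of norm $\prec1$. Indeed, the diagonal entries of both matrices are then $\prec1$. Put $Q=\diag(u_1^{(1)},\dots,u_N^{(N)})$. Each $u^{(j)}$ has the law of $u$, so $\|Q\|\prec1$.

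By \eqref{eq:basic}, $\|Hu\|_\infty\prec1$. Off the diagonal, $D(Hu)$ equals $H\,Du+(H^*-H)Q$, where $H^*_{ij}$ is given by the formula for $H_{ij}$, evaluated at $(O_i,O_j^*)$. Since $H^*/2$ is a submatrix of the matrix $H$ of the pooled sample, $\|H^*\|\prec1$. So $Hu$ is stable. The same argument, with the two indices exchanged, applies to $H'u$.

In (ii), \eqref{eq:basic} gives $|\theta|\prec1$, and
\[
D\theta=N^{-1}\I_J^{-1}\big[\bZ'Du+(\bZ^*-\bZ)'Q\big],\qquad\text{so that}\quad\|D\theta\|\prec N^{-1/2}.
\]
Write $\theta^{(i)}=|\theta^{(i)}|e_i$, where $e_i$ is a unit vector independent of $O_i$. Then $Z_i'e_i\prec1$, and
\[
|Z_i'\theta|\le|Z_i'e_i||\theta^{(i)}|+|Z_i|\|D\theta\|\le|Z_i'e_i||\theta|+2|Z_i|\|D\theta\| .
\]
This proves the bound on $\|\bZ\theta\|_\infty$. Off the diagonal, $D(\bZ\theta)$ equals $\bZ D\theta$, which has norm $\prec1$.

For (iii), the Efron--Stein inequality $\operatorname{Var}F\le\frac12\sum_j\E(F^{(j)}-F)^2$ \cite{Ste} bounds the variance by $\E|\one'Du|^2/N^2\le\E\|Du\|^2/N$.
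\end{proof}

From now on $\ell$ refers to the sample of size $N$, and $\ell_J$ is defined as in \eqref{eq:ell} with $\chi_i$ in place of $\Delta_i$. With functions applied entrywise,
\[
-\nabla\ell_J(\theta)=\bZ'r(\bZ\theta)/N,\qquad r(\eta)=\boldsymbol\chi-e^\eta\circ H'\big(1/He^\eta\big).
\]
Entries of $1/He^\eta$ with $\chi_i=0$ are irrelevant, because these rows of $H$ vanish. Fix an integer $L\ge1/\kappa\ge2$, let $\exp_L(x)=\sum_{l=0}^Lx^l/l!$ and $\inv_L(x)=\sum_{l=0}^L(1-x)^l$, and put
\[
r_L(\eta)=\boldsymbol\chi-\exp_L(\eta)\circ H'\inv_L\big(H\exp_L(\eta)\big).
\]
Starting from $\theta_0=0$, define
\begin{equation}\label{eq:iter}
\theta_{k+1}=\theta_k+\I_J^{-1}\bZ'r_L(\bZ\theta_k)/N,\qquad F_N=\frac1{N\Phi(x_0)}\sum_{i\le N}w_iY_i(x_0)\exp_L(Z_i'\theta_L).
\end{equation}

\begin{lemma}\label{lem:poly}
There are an integer $d$, depending only on $L$, and numbers $b_k\prec\bar p^{\,k}$, depending on $n$ but not on $N$, such that for $\bar p\le N\le n$,
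\[
\E F_N=1+\sum_{k=1}^{d-1}b_kN^{-k},\qquad \operatorname{Var}F_N\prec1/N .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stable} and induction, each $\theta_k$, $k\le L$, has the form $\I_J^{-1}\bZ'u/N$ with $u$ stable. So $F_N$ is the average of a stable vector, whence $F_N\prec1$ and $\operatorname{Var}F_N\prec1/N$.

All sums in \eqref{eq:iter} are integrals with respect to $\PP_N$. Replacing $\PP_N$ by a measure $\mu$ of mass one defines a functional $F(\mu)=\int f\dd\mu^{\otimes d}$ with $F_N=F(\PP_N)$. The symmetric kernel $f$ does not depend on $N$, and for each $n$ it is bounded by a polynomial in the $w_i$ and $|Z_i|$. Grouping the index tuples by their pattern of coincidences shows that $\E F_N$ is a polynomial in $1/N$ of degree less than $d$. Its constant term is $F(P)$, and its linear coefficient is
\begin{equation}\label{eq:b1def}
b_1=\tbinom d2\big(\E f(O_1,O_1,O_3,\dots,O_d)-F(P)\big).
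\end{equation}
At $\mu=P$, $r_L(0)$ becomes $\chi-w\int_JY\dd\Lambda_0$, which has mean zero given $Z$. So all iterates vanish and $F(P)=1$. Finally, the polynomial $x\mapsto1+\sum_kb_k\bar p^{-k}x^k$ is $\prec1$ at the $d$ fixed points $x=1,\frac12,\dots,\frac1d$, which correspond to $N=\bar p,\dots,d\bar p$. By interpolation its coefficients are $\prec1$.
\end{proof}

The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:b1}
We have $B_n=O(p)$ and $b_1=B_n+O(\sqrt p)$.
\end{lemma}

\begin{lemma}\label{lem:hess}
If $\liminf N/n>0$, then $\|\nabla^2\ell_J(\theta)-\I_J\|\le K\|\bZ\theta\|_\infty+\tO(\epsilon)$, uniformly over all $\theta$ with $\|\bZ\theta\|_\infty\le1$.
\end{lemma}

We can now state the expansion. We put $b_k=0$ for $k\ge d$.

\begin{theorem}\label{th:exp}
Let $N\le n$ with $\liminf N/n>0$. With probability tending to one, $\hat\beta_N$ exists and is unique. Moreover, $\max_{i\le N}|(\hat\beta_N-\beta_0)'Z_i|=o_p(1)$, and for each $m\ge1$,
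\[
\frac{S_N(x_0)}{\Phi(x_0)}=1+\sum_{k=1}^mb_kN^{-k}+\tO\big(n^{-1/2}+(p/n)^{m+1}\big).
\]
\end{theorem}
\begin{proof}
We first show by induction that, for $k\le L$,
\begin{equation}\label{eq:ind}
|\theta_k|+\|\bZ\theta_k\|_\infty=\tO(\epsilon),\qquad |\nabla\ell_J(\theta_k)|=\tO(\epsilon^{k+1}).
\end{equation}
For $k=0$ this follows as in \eqref{eq:score}. Suppose it holds for some $k<L$, and let $\eta=\bZ\theta_k$. By \eqref{eq:basic}, the entries of $He^\eta$ with $\chi_i=1$ are uniformly $1+\tO(\epsilon)$. The Taylor remainders of $\exp_L$ and $\inv_L$, together with $\|H'\one\|_\infty\prec1$, then give $\|r_L(\eta)-r(\eta)\|_\infty=\tO(\epsilon^{L+1})$. As $\|\bZ\|\prec\sqrt N$,
\[
\I_J(\theta_{k+1}-\theta_k)=-\nabla\ell_J(\theta_k)+\tO(\epsilon^{L+1}).
\]
So $|\theta_{k+1}-\theta_k|=\tO(\epsilon^{k+1})$, and Lemma~\ref{lem:stable}(ii) yields the first part of \eqref{eq:ind} for $k+1$. By Lemma~\ref{lem:hess}, $\nabla^2\ell_J=\I_J+\tO(\epsilon)$ on the segment from $\theta_k$ to $\theta_{k+1}$. Integrating along the segment gives the second part. In particular, $|\nabla\ell_J(\theta_L)|=\tO(n^{-1/2})$.

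Next we restore the events outside $J$. We have $-\nabla(\ell-\ell_J)(\theta_L)=\bZ'u/N$, where
\[
u_k=\Delta_k-\chi_k-\sum_i(\Delta_i-\chi_i)\pi_k^{\theta_L}(T_i)
\]
vanishes if $T_k\in J$. By (B5) and \eqref{eq:ind}, $\pi_k^{\theta_L}(T_i)\le\tO(1)/\sum_jY_j(T_i)$, uniformly in $i$ and $k$. Risk sets at different event times have different sizes, so summing the harmonic series gives $\|u\|_\infty=\tO(1)$. By \eqref{eq:holder} and \eqref{eq:bern},
\[
\PP_N1\{T\notin J\}\prec1/\bar p,\qquad \|\PP_N[1\{T\notin J\}ZZ']\|\prec1/\bar p+p/N .
\]
The Cauchy--Schwarz inequality now gives $|\bZ'u/N|^2=\tO(\bar p^{-2}+N^{-1})=\tO(n^{-1})$. Hence $|\nabla\ell(\theta_L)|=\tO(n^{-1/2})$.

Since $\max_i|Z_i|\prec\sqrt p$, we have $\|\bZ\theta\|_\infty=\tO(n^{-\kappa/4})$ uniformly on the ball $|\theta-\theta_L|\le n^{-1/2+\kappa/4}$. By Lemma~\ref{lem:hess}, with probability tending to one, $\nabla^2\ell\succeq\nabla^2\ell_J\succeq\I_J/2$ on this ball. So the convex function $\ell$ has a unique minimizer $\hat\theta$, which lies in the ball and satisfies $|\hat\theta-\theta_L|=\tO(n^{-1/2})$. This proves the first two claims. It also gives
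\[
|S_N(x_0)-\Phi(x_0)F_N|\le\tO(1)\big(N^{-1/2}\|\bZ\||\hat\theta-\theta_L|+\epsilon^{L+1}\big)=\tO(n^{-1/2}).
\]
The expansion now follows from Lemma~\ref{lem:poly}, because $(\bar p/n)^{m+1}\le(p/n)^{m+1}+2n^{-1/2}$.
\end{proof}

\section{Limit distribution}\label{sec:limit}
In this section the $\hat w_i$ may be any positive random weights that satisfy \eqref{eq:W}. No independence or predictability is required of them.

\begin{theorem}\label{th:iso}
Assume (B1)--(B3) and \eqref{eq:W}. Then
\[
\Big(n^{1/3}\big(R_n\hl(x_0)-\lambda_0(x_0)\big),\ n^{2/3}\big(\hl(x_0)-\tl(x_0)\big)\Big)\law(c_1\xi_1,\ c_2\xi_2).
\]
\end{theorem}

By \eqref{eq:W}, $R_n\to1$ in probability. Dividing all $\hat w_i$ by $R_n$ therefore preserves \eqref{eq:W}, and it multiplies both estimators by $R_n$. So, until the end of the proof of Theorem~\ref{th:iso}, we may assume that $S_n(x_0)=\Phi_n(x_0)$.

Let $t<x_0$ with $\Lambda_0(t)>0$. For each $\gamma>0$, \eqref{eq:W} now gives
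$|S_n(x)-\Phi_n(x)|\le\gamma|\Phi_n(x)-\Phi_n(x_0)|+o_p(n^{-1/3})$, uniformly in $x\ge t$. By (B2), $|\Phi(x)-\Phi(x_0)|\le K|x-x_0|$ for all $x$ and large $n$. Together with \eqref{eq:VC}, this shows that
\begin{equation}\label{eq:star}
\sup_{x\ge t}\frac{|S_n(x)-\Phi_n(x)|}{|x-x_0|+n^{-1/3}}=o_p(1).
\end{equation}

To treat both estimators at once, let $g_1(s)=1/S_n(x_0)$ and $g_2(s)=1/S_n(s)$. Their ratio $\rho=g_2/g_1$ is nondecreasing and left-continuous. For $j=1,2$ and $0\le x\le T_{(n)}$, put
\[
W_j(x)=\int_{x_0}^xg_jS_n\dd s,\qquad G_j(x)=\int_{x_0}^xg_j\dd V_n-\lambda_0(x_0)W_j(x).
\]
Let $\alpha_1=\hl(x_0)-\lambda_0(x_0)$ and $\alpha_2=\tl(x_0)-\lambda_0(x_0)$. Let $u_j<x_0<v_j$ be the end points of the linear piece of the $j$th minorant around $x_0$. As $G_j$ is lower semicontinuous,
\begin{equation}\label{eq:min}
u_j\text{ and }v_j\text{ both minimize }G_j-\alpha_jW_j\text{ over }[0,T_{(n)}].
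\end{equation}
Finally, let $\mathbb X(y)=(\lambda_0(x_0)/\varphi_0)^{1/2}\,\mathbb W(y)+\frac12\lambda_0'(x_0)y^2$.

\begin{lemma}\label{lem:local}
Write $x=x_0+n^{-1/3}y$. Uniformly for $y$ in compact sets,
\[
\big(n^{2/3}G_1(x),\ n^{2/3}G_2(x)\big)\law(\mathbb X(y),\mathbb X(y)),
\]
while $n^{1/3}W_j(x)\to y$ and $n^{1/3}(\rho(x)-1)\to y\varphi_1/\varphi_0$ in probability. Furthermore, $\alpha_j$, $u_j-x_0$ and $v_j-x_0$ are $O_p(n^{-1/3})$.
\end{lemma}
\begin{proof}
The limits of $W_j$ and $\rho$ follow from \eqref{eq:star}, \eqref{eq:VC} and (B2). Let $M_n(x)=\int_0^x(\mathrm dV_n-\Phi_n\dd\Lambda_0)$, the left-continuous version of a martingale. Then
\begin{equation}\label{eq:dec}
G_j(x)=\int_{x_0}^xg_j\dd M_n+\int_{x_0}^xg_j\Phi_n\,(\lambda_0-\lambda_0(x_0))\dd s+\lambda_0(x_0)\int_{x_0}^xg_j(\Phi_n-S_n)\dd s .
\end{equation}
Fix $t<x_0<t'<\tau$ with $\Lambda_0(t)>0$. On $[t,t']$, the functions $g_j$ and $g_jS_n$ are uniformly $O_p(1)$. By \eqref{eq:star}, the last term in \eqref{eq:dec} is $o_p(1)((x-x_0)^2+n^{-2/3})$ there. For any monotone $g$, integration by parts gives
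\begin{equation}\label{eq:parts}
\Big|\int_{x_0}^xg\dd M_n\Big|\le3\sup|g(s)|\,\sup|M_n(s)-M_n(x_0)|,
\end{equation}
with suprema over $s$ between $x_0$ and $x$. By Doob's inequality, the supremum of $|M_n(s)-M_n(x_0)|^2$ over $s\in[t,t']$ with $|s-x_0|\le h$ has expectation at most $Kh/n$. Dividing by $n^{-2/3}h^2$ and summing over $h=2^kn^{-1/3}$, $k\ge0$, we obtain
\begin{equation}\label{eq:doob}
\Big|\int_{x_0}^xg_j\dd M_n\Big|\le O_p(n^{-1/3})\,(|x-x_0|+n^{-1/3})\qquad\text{uniformly on }[t,t'].
\end{equation}

On the local scale, $n^{2/3}M_n$ has jumps $n^{-1/3}$, and its predictable variation over $[y_1,y_2]$ tends in probability to $\varphi_0\lambda_0(x_0)(y_2-y_1)$. By Rebolledo's theorem~\cite[Theorem~II.5.1]{ABGK}, its increments converge to those of a Brownian motion with this variance. The second term in \eqref{eq:dec}, multiplied by $n^{2/3}$, tends to $\frac12\lambda_0'(x_0)y^2$. This gives the limit of $G_1$. Applying \eqref{eq:parts} to $g_2-g_1$ shows that $G_2-G_1=o_p(n^{-2/3})$ locally.

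It remains to prove the last assertion. The bounds below hold with probability tending to one. Choose $\delta_0>0$ so small that $\Lambda_0(x_0-\delta_0)>0$ and $x_0+\delta_0<\tau$, and that $g_j\Phi_n\ge\frac12$ and $|\lambda_0(s)-\lambda_0(x_0)|\ge\frac12\lambda_0'(x_0)|s-x_0|$ for $|s-x_0|\le\delta_0$. By monotonicity of $\lambda_0$, the second term in \eqref{eq:dec} grows as $x$ moves away from $x_0$. So it is at least $2c_0(x-x_0)^2$, where $c_0>0$ does not depend on $t$ or $t'$. With \eqref{eq:doob}, this gives
\begin{equation}\label{eq:lower}
G_j(x)\ge c_0(x-x_0)^2-O_p(n^{-2/3})\qquad\text{uniformly on }[t,t'].
\end{equation}
Let $|\alpha|\le\lambda_0(x_0)$. To the left of $t$, the function $G_j-\alpha W_j$ falls below its value at $t$ by at most $V_n[0,t)/S_n(x_0)\le K\Lambda_0(t)+o_p(1)$. To the right of $t'$, it falls below its value at $t'$ by at most $2\lambda_0(x_0)(\tau-t')$, because $g_jS_n\le1$ there. Choose $t\le x_0-\delta_0$ and $t'\ge x_0+\delta_0$ such that both amounts are less than $c_0\delta_0^2/2$. Then \eqref{eq:lower} shows that, for any $\alpha=o_p(1)$,
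\begin{equation}\label{eq:outside}
G_j-\alpha W_j>0\qquad\text{outside }[t,t'].
\end{equation}
In particular, $\min G_j=O_p(n^{-2/3})$.

If $\alpha_j\ge0$, then $W_j(u_j)\le0$ and \eqref{eq:min} give $\min G_j\le G_j(x)-\alpha_jW_j(x)$ for all $x$. If $\alpha_j<0$, the same follows by using $v_j$. Taking $x=x_0+n^{-1/3}$ in the first case and $x=x_0-n^{-1/3}$ in the second, we find $\alpha_j=O_p(n^{-1/3})$. The minimum in \eqref{eq:min} is at most zero, so $u_j,v_j\in[t,t']$ by \eqref{eq:outside}. At both points, \eqref{eq:lower} gives $c_0(x-x_0)^2\le O_p(n^{-1/3})|x-x_0|+O_p(n^{-2/3})$, which completes the proof.
\end{proof}

The limit is identified by a standard fact, proved in the appendix for completeness.

\begin{lemma}\label{lem:unique}
Almost surely there is exactly one triple $(a,y^-,y^+)$ such that $y^-\le0\le y^+$ and both $y^-$ and $y^+$ minimize $\mathbb X(y)-ay$. It satisfies $y^-<0<y^+$.
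\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:iso}]
Let $A_n=G_1-\alpha_1W_1-\min(G_1-\alpha_1W_1)$. Then $A_n\ge0$ and $A_n(u_1)=A_n(v_1)=0$. Since $\mathrm d(G_2-\alpha_1W_2)=\rho\dd A_n$ and $W_2(x)=x-x_0$, integration by parts gives, for $u<v$,
\[
(G_2-\alpha_2W_2)\Big|_u^v=(\alpha_1-\alpha_2)(v-u)+\rho(v)A_n(v)-\rho(u)A_n(u)-\int_u^vA_n(s+)\dd\rho(s).
\]
By \eqref{eq:min}, the left side is nonnegative for $(u,v)=(u_2,v_1)$ and nonpositive for $(u,v)=(u_1,v_2)$. Hence
\begin{equation}\label{eq:sandwich}
0\le\frac1{v_1-u_2}\int_{u_2}^{v_1}A_n(s+)\dd\rho(s)\ \le\ \hl(x_0)-\tl(x_0)\ \le\ \frac1{v_2-u_1}\int_{u_1}^{v_2}A_n(s+)\dd\rho(s).
\end{equation}

By Lemma~\ref{lem:local}, the local processes and the two vectors $n^{1/3}(\alpha_j,u_j-x_0,v_j-x_0)$ are jointly tight. Along a subsequence of any given subsequence, Skorokhod's representation lets us assume that they converge almost surely. By \eqref{eq:min}, the limits of both vectors have the property in Lemma~\ref{lem:unique}, so both equal $(a,y^-,y^+)$.

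It follows that $n^{2/3}A_n(x_0+n^{-1/3}y)$ converges locally uniformly to $A(y)=\mathbb X(y)-ay-\min_s(\mathbb X(s)-as)$. On the same scale, the positive measures $n^{1/3}\dd\rho$ converge vaguely to $\varphi_1/\varphi_0$ times Lebesgue measure. So the two bounds in \eqref{eq:sandwich}, multiplied by $n^{2/3}$, have the same limit, and
\[
\big(n^{1/3}\alpha_1,\ n^{2/3}(\alpha_1-\alpha_2)\big)\law\Big(a,\ \frac{\varphi_1}{\varphi_0}\,\frac1{y^+-y^-}\int_{y^-}^{y^+}A(y)\dd y\Big).
\]
Let $b=\lambda_0'(x_0)/2$ and $l=(\lambda_0(x_0)/(\varphi_0b^2))^{1/3}$. The process $\mathbb X(ly)$ has the law of $bl^2(\mathbb W(y)+y^2)$. So the limit has the law of $(2bl\,\xi_1,\ bl^2\xi_2\varphi_1/\varphi_0)=(c_1\xi_1,c_2\xi_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
The ordering is part of the deterministic inequality \eqref{eq:sandwich}. By Corollary~\ref{cor:W}, Theorem~\ref{th:iso} applies when $p=o(n^{2/3})$, and $R_n=1+o_p(n^{-1/3})$ when $p=o(n^{1/3})$.
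\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
By Theorem~\ref{th:exp}, $\max_i|\hat w_i/w_i-1|=o_p(1)$. So the sum in \eqref{eq:W} is zero with probability tending to one, and Theorem~\ref{th:iso} applies. By Theorem~\ref{th:exp} with $m=1$, Lemma~\ref{lem:b1} and \eqref{eq:VC},
\[
R_n^{-1}=1-B_n/n+\tO\big(n^{-1/2}+p^2/n^2\big).
\]
The remainder is $o_p(n^{-1/3})$ if $\kappa>1/6$, which proves (ii). Since $B_n=O(p)$, (i) follows from (ii) with $\kappa=1/3$. If $p/n^{2/3}\to\infty$, then the remainder and $n^{-1/3}$ are both $o_p(p/n)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Apply Theorem~\ref{th:exp} to $N_1,\dots,N_{m+1}$. The coefficients $b_k$ are the same for all these sample sizes, so \eqref{eq:weights} gives
\[
S_n^{[m]}=\Phi(x_0)+\tO\big(n^{-1/2}+n^{-(m+1)\kappa}\big)=\Phi_n(x_0)+o_p(n^{-1/3}).
\]
Thus $S_n(x_0)/S_n^{[m]}=R_n(1+o_p(n^{-1/3}))$. Since $R_n\to1$ in probability, the result follows from Theorem~\ref{th:iso}.
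\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:b1}]
Let $\mu_s=(1-s)P+s\delta_O$. By \eqref{eq:b1def}, $b_1$ is the expectation, over $O\sim P$, of the coefficient of $s^2$ in the polynomial $F(\mu_s)$. We compute with formal power series up to degree two, which involves only moments. Since $L\ge2$, we may replace $\exp_L$ and $\inv_L$ by the exponential and the reciprocal. The iteration then reads $\theta_{k+1}=\theta_k+\I_J^{-1}\Psi(\theta_k,s)$, where
\[
\Psi(\theta,s)=\mu_s\big[\chi\,(\zeta(T)-z_T(\theta,s))\big],\qquad z_t(\theta,s)=\frac{\mu_s[wY(t)e^{\theta'\zeta(t)}\zeta(t)]}{\mu_s[wY(t)e^{\theta'\zeta(t)}]} .
\]
Put $\sigma=s/(1-s)$, so that $\mu_s=(P+\sigma\delta_O)/(1+\sigma)$. Let $\nu(t)=wY(t)/\Phi(t)$ and $\Gamma_t(\theta)=P[\nu\zeta(\zeta'\theta)^2]$. Up to degree two in $(\theta,\sigma)$,
\[
z_t=(1-\sigma\nu)(\Sigma\theta+\sigma\nu\zeta)+\tfrac12\Gamma_t(\theta)+\sigma\nu\zeta\zeta'\theta,\qquad
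(1+\sigma)\Psi=-\int_Jz_t\Phi\dd\Lambda_0+\sigma\chi(\zeta(T)-z_T).
\]
The derivative of $\Psi$ in $\theta$ at the origin is $-\I_J$, so each iteration gains one order in $\sigma$. Hence $\theta_L$ agrees up to degree two with the root $\sigma\vartheta_1+\sigma^2\vartheta_2+\cdots$ of $\Psi$. Let $M(t)=\Delta1\{T\le t\}-w\int_0^tY\dd\Lambda_0$ be the martingale of $O$. Comparing coefficients, we find
\[
\I_J\vartheta_1=\int_J\zeta\dd M,\qquad
\I_J\vartheta_2=-\int_J\big[\tfrac12\Gamma_t(\vartheta_1)+\nu\zeta\zeta'\vartheta_1\big]\Phi\dd\Lambda_0-\Big(\int_J\Sigma\dd M\Big)\vartheta_1-\int_J\nu\zeta\dd M .
\]
Thus $\E\vartheta_1=0$ and $\E\vartheta_1\vartheta_1'=\I_J^{-1}$. The last term in $\I_J\vartheta_2$ has mean zero. So has the preceding one, whose mean is $-\int_J\Sigma\I_J^{-1}\E[wY\zeta]\dd\Lambda_0$. By the martingale property, for $t\in J$,
\begin{equation}\label{eq:cond}
\E[\vartheta_1\mid Z,\ T\ge t]=-w\,\I_J^{-1}\int_0^t\zeta\dd\Lambda_0 .
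\end{equation}
Writing $\psi=\psi_{\I_J^{-1}}$, we conclude that $\I_J\E\vartheta_2=-\int_J\E[wY\zeta\psi]\dd\Lambda_0$.

With all functions evaluated at $x_0$, and again up to degree two,
\[
(1+\sigma)F(\mu_s)=1+\sigma(\nu+\bar z'\vartheta_1)+\sigma^2\big[\bar z'\vartheta_2+\tfrac12\vartheta_1'(\Sigma+\bar z\bar z')\vartheta_1+\nu Z'\vartheta_1\big].
\]
The coefficient of $\sigma$ has mean one, so $b_1$ is the mean of the square bracket. The terms $\frac12(\bar z'\vartheta_1)^2$ and $\nu\bar z'\vartheta_1$ have bounded means, because $|\bar z(x_0)|$, $\|\I_J^{-1}\|$ and $\E\nu(x_0)^2$ are bounded. Using \eqref{eq:cond} once more,
\begin{equation}\label{eq:b1}
b_1=\E[\nu(x_0)\psi(x_0)]-\bar z(x_0)'\I_J^{-1}\int_J\E[wY\zeta\psi]\dd\Lambda_0+O(1).
\end{equation}

It remains to compare this with \eqref{eq:B}. Let $v$ be a unit vector and $s\le t$. By (B5) and Jensen's inequality, $w$ and $v'\zeta(s)$ have bounded moments of every order under the measure $wY(s)\dd P$. The same then holds under the smaller measure $wY(t)\dd P$, which has mass $\Phi(t)$. Expanding $\psi_A$ in an eigenbasis of $A$ and using H\"older's inequality, we get
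\[
\E\big[wY(t)(1+|v'\zeta(t)|)|\psi_A(t)|\big]\le Kp\|A\|\Phi(t)^{1/2},\qquad \|\Sigma(t)\|\Phi(t)\le K\Phi(t)^{1/2}.
\]
The first bound gives $B_n=O(p)$. Since $\Phi<1/\bar p$ outside $J$, the second gives $\|\I^{-1}-\I_J^{-1}\|\le K\bar p^{-1/2}$. As $\psi_A$ is linear in $A$, \eqref{eq:b1} and \eqref{eq:B} differ by $O(1+p\bar p^{-1/2})=O(\sqrt p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
We have $\nabla^2\ell_J(0)=\int_J\Sigma_N\dd V_N$, and at each $t\in J$ with $\Phi_N(t)>0$,
\[
\Phi_N(\Sigma_N-\Sigma)=(\PP_N-P)[wY\zeta\zeta']-(\Phi_N-\Phi)\Sigma-\Phi_N^{-1}\,\PP_N[wY\zeta]\,\PP_N[wY\zeta]' .
\]
By \eqref{eq:bern}, the first two terms have norm $\prec\epsilon$. The vector $wY\zeta$ is centered, and by \eqref{eq:holder} we may apply \eqref{eq:bern} to it with $a=\sqrt p$ and $\sigma^2=p\Phi(t)$. Since $\Phi(t)\ge1/N$, this gives $|\PP_N[wY\zeta]|\prec\epsilon\,\Phi(t)^{1/2}$. Therefore, uniformly on $J$,
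\[
\Phi_N\|\Sigma_N-\Sigma\|\,1\{\Phi_N\ge\Phi/2\}\prec\epsilon .
\]
These processes are predictable and $V_N$ has compensator $\Phi_N\dd\Lambda_0$. By \eqref{eq:basic}, with probability tending to one, the indicator equals one at all event times in $J$. So Markov's inequality gives $\int_J\|\Sigma_N-\Sigma\|\dd V_N=\tO(\epsilon)$. Moreover, $\int_J\Sigma\dd V_N-\I_J=(\PP_N-P)[\chi\Sigma(T)]$ has norm $\prec N^{-1/2}$, by \eqref{eq:bern}. This proves the claim for $\theta=0$.

For general $\theta$, the ratios $\pi_k^\theta/\pi_k^0$ lie between $e^{-2\|\bZ\theta\|_\infty}$ and $e^{2\|\bZ\theta\|_\infty}$. A variance is a minimum of second moments, so $\nabla^2\ell_J(\theta)$ lies between the same multiples of $\nabla^2\ell_J(0)$ in the positive semidefinite order. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
By the law of the iterated logarithm, almost surely there is no $a$ for which $0$ minimizes $\mathbb X(y)-ay$. Also $\mathbb X(y)/|y|\to\infty$ as $|y|\to\infty$. So the greatest convex minorant is linear between contact points on either side of $0$. Hence a triple exists, and in every triple $a$ is the slope of the minorant at $0$.

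Suppose there are two positive minimizers, and let $r$ be a rational number between them. Then $a$ equals the slope $a_r$ at $0$ of the minorant of $\mathbb X$ restricted to $(-\infty,r]$, and for some integer $k>r$,
\[
\min_{r\le y\le k}(\mathbb X(y)-a_ry)=\min_{y\le r}(\mathbb X(y)-a_ry).
\]
Given the path on $(-\infty,r]$, the right side is constant. The left side is the minimum of a Brownian motion with smooth drift, whose law has no atoms by the Cameron--Martin theorem. So this event has probability zero for each $r$ and $k$. Negative minimizers are treated by symmetry.
\end{proof}

\end{document}
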